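# The Strength of Natural Deduction for Propositional Dependence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lengths of proofs in the natural deduction calculus $\mathbf N$ for propositional logic with intuitionistic disjunction and dependence atoms over classical formulas. Lines of a derivation may be reused. Let $\mathbf N^{\mathrm{del}}$ extend $\mathbf N$ by one admissible rule, which deletes a dependence atom on a fresh variable. We prove that $\mathbf N^{\mathrm{del}}$ polynomially simulates every proof system for validity whose soundness is provable in $V^1_2$, the bounded arithmetic of exponential time, and that it is itself such a system. On classical tautologies it is therefore polynomially equivalent to implicit extended Frege. For $\mathbf N$ itself, we prove that finding a valid disjunct of a derived intuitionistic disjunction is EXPTIME-complete. Finally, with two standard principles for $\Box$, the calculus has an exponential speed-up on ordinary modal formulas over the Frege system for $\mathsf K$ without substitution.

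## 1 Introduction

A dependence atom $\mathrm{dep}(p_1,\dots,p_n,q)$ holds in a set of assignments, called a *team*, if some Boolean function computes $q$ from $p_1,\dots,p_n$ throughout the team. Adding these atoms to propositional and modal logic gives propositional dependence logic ($\mathcal{PD}$) and modal dependence logic [20, 23]. A short atom asserts the existence of an exponentially long truth table, and validity in $\mathcal{PD}$ is NEXPTIME-complete [21].

Many complete calculi are now available for these logics and for their variants with the intuitionistic disjunction $\veebar$. Sano and Virtema [18] gave tableau calculi and Hilbert-style calculi. The latter rest on the disjunction property. One fixes a disjunct for each $\veebar$ and a truth table for each atom, and proves the resulting classical formula. Natural deduction was developed by Yang and Väänänen [23], Ciardelli [8] and Yang [22]. Further systems include the Hilbert calculi of Lück [15] and recent deep-inference and labelled sequent calculi [2, 3]. These works leave open how efficient the calculi are. Can natural deduction reason about truth tables that it does not write down? Could a differently designed calculus do much better?

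In this paper we answer these questions for the calculus $\mathbf N$, which consists of the usual rules for the two disjunctions and for dependence atoms. As in a Hilbert system, a line may be used more than once. The calculus $\mathbf N^{\mathrm{del}}$ may in addition infer $\varphi$ from $\varphi\vee\mathrm{dep}(\vec p,y)$ when $y$ is fresh. We prove three results.

1. Up to polynomial simulation, $\mathbf N^{\mathrm{del}}$ is the strongest proof system for validity whose soundness can be proved by exponential-time reasoning, that is, in Buss's theory $V^1_2$. Deletions are needed only at the end of a derivation. On classical tautologies, $\mathbf N^{\mathrm{del}}$ is polynomially equivalent to Krajíček's implicit extended Frege system $i\mathrm{EF}$ [14], whose proofs are succinct descriptions of exponentially long extended Frege proofs.
2. Given an $\mathbf N$-derivation of $\varphi\veebar\psi$, it is EXPTIME-complete to find a valid disjunct. So the disjunction property behind the calculi of [18] is not feasible for $\mathbf N$. This needs no unproved assumption.
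3. With two standard principles for $\Box$, the calculus $\mathbf N$ has polynomial-size proofs of ordinary modal formulas that require exponential size in the Frege system for $\mathsf K$ without substitution.

The language has no quantifiers or function symbols, so two occurrences of an atom need not refer to the same table. Moreover, $\mathbf N$ has no substitution rule with which to reuse a lemma for other values of its variables. We overcome this by storing a table in one part of a team and copying it, with one entry changed, to another part. A derivation of polynomial size can repeat this exponentially often.

Several ideas come from earlier work. Reading a derivation as a program is due, in this setting, to Ciardelli [8]. Representing a table by several copies that are checked against each other goes back to the NEXPTIME-hardness proofs [16, 21]. Using a lemma twice to double the length of an induction is a standard device [13], and our simulation relies on the witnessing theorem of Beckmann and Buss [4]. Skelley [19] gave calculi for exponential-time theories using explicit function quantifiers, and Pudlák and Thapen [17] relate implicit proofs to quantified propositional calculi.

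The disjunction property of intuitionistic logic is feasible [7]. Jeřábek [12] gives conditional evidence that this fails for logics of bounded branching. The lower bound in our third result is obtained by Hrubeš's method [10]. Jeřábek [11] showed that the substitution rule gives short proofs of such formulas, whereas we obtain them from the laws of team semantics. We know of no earlier characterization of the strength of a calculus for dependence logic.

Section 2 contains the definitions and the results that we cite. In Section 3 we derive the existence of exponentially long computations in $\mathbf N$. Section 4 proves the first two results and Section 5 the third.

## 2 Preliminaries

### 2.1 Propositional logics with team semantics

*Classical formulas* are built from literals, $\top$ and $\bot$ by $\wedge$ and $\vee$. The letters $\alpha,\beta,\gamma,\delta,\sigma$ always denote classical formulas. We write $\alpha^\bot$ for the negation normal form of $\neg\alpha$, and put $\alpha^\top:=\alpha$. The logic $\mathcal{PD}^+$ has the grammar

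$$\varphi::=\alpha\mid(\varphi\wedge\varphi)\mid(\varphi\vee\varphi)\mid(\varphi\veebar\varphi)\mid\mathrm{dep}(\alpha_1,\dots,\alpha_n,\beta),\qquad n\ge0 .$$

In its fragment $\mathcal{PD}$ there is no $\veebar$, and the arguments of atoms are variables.

A team $X$ satisfies $\alpha$ if all its members do. It satisfies $\varphi\wedge\psi$ if it satisfies both formulas, and $\varphi\veebar\psi$ if it satisfies at least one. It satisfies $\varphi\vee\psi$ if $X=Y\cup Z$ with $Y\models\varphi$ and $Z\models\psi$. It satisfies $\mathrm{dep}(\vec\alpha,\beta)$ if any two members that agree on $\vec\alpha$ agree on $\beta$. Satisfaction passes to subteams. A formula is *valid* if every team satisfies it.

We use the abbreviations

$$?\alpha:=\alpha\veebar\alpha^\bot,\qquad\alpha\to\varphi:=\alpha^\bot\vee\varphi,\qquad\mathrm{Miss}(x_1,\dots,x_d):={?x_1}\vee\dots\vee{?x_d},$$

and write $?\vec\alpha$ for the list $?\alpha_1,\dots,?\alpha_n$. Empty disjunctions are $\bot$ and empty conjunctions are $\top$. The formula $?\alpha$ says that $\alpha$ is constant in the team. For distinct variables $\vec x$, the formula $\mathrm{Miss}(\vec x)$ says that some value of $\vec x$ is missing from the team.

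**Definition 1.** A *selection* $F$ for $\varphi$ assigns one of the two disjuncts to each occurrence of $\veebar$, and a function $f\colon\{0,1\}^n\to\{0,1\}$ to each occurrence of an atom $\mathrm{dep}(\alpha_1,\dots,\alpha_n,\beta)$. The classical formula $\varphi^F$ is obtained by keeping the selected disjuncts and replacing each atom by $\beta\leftrightarrow f(\vec\alpha)$.

The following normal form, which underlies the Hilbert calculi of [18], follows by induction on $\varphi$.

**Proposition 1 ([18, 21]).** $X\models\varphi$ if and only if $X\models\varphi^F$ for some selection $F$. In particular, $\varphi$ is valid if and only if some $\varphi^F$ is a tautology.

### 2.2 The calculi $\mathbf N$ and $\mathbf N^{\mathrm{del}}$

A *sequent* $\Gamma\Rightarrow\varphi$ asserts that every team satisfying the finite list $\Gamma$ satisfies $\varphi$. Table 1 presents the usual natural deduction rules [8, 22, 23] in sequent form.

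**Table 1.** The calculus $\mathbf N$.

*Axioms:*

$$\varphi\Rightarrow\varphi\qquad\quad\Rightarrow\top\qquad\quad\bot\Rightarrow\varphi\qquad\quad\alpha,\alpha^\bot\Rightarrow\bot\qquad\quad\Rightarrow\alpha^\bot\vee\alpha$$

$$\varphi,\psi\Rightarrow\varphi\wedge\psi\qquad\varphi_1\wedge\varphi_2\Rightarrow\varphi_i\qquad\varphi_i\Rightarrow\varphi_1\veebar\varphi_2\qquad\varphi\Rightarrow\varphi\vee\psi$$

$$\varphi\vee\psi\Rightarrow\psi\vee\varphi\qquad\varphi\vee(\psi\vee\chi)\Rightarrow(\varphi\vee\psi)\vee\chi\qquad\varphi\vee\bot\Rightarrow\varphi\qquad\alpha\vee\alpha\Rightarrow\alpha$$

$$\varphi\vee(\psi\veebar\chi)\Rightarrow(\varphi\vee\psi)\veebar(\varphi\vee\chi)\ \ (\mathrm{Dstr})\qquad\quad\mathrm{dep}(\vec\alpha,\beta),\,?\vec\alpha\Rightarrow{?\beta}\ \ (\mathrm{dep}\,E)$$

*Rules:* weakening, exchange, contraction, cut, and

$$\frac{\Gamma,\varphi\Rightarrow\chi\qquad\Gamma,\psi\Rightarrow\chi}{\Gamma,\varphi\veebar\psi\Rightarrow\chi}\,(\veebar E)\qquad\frac{\Gamma,\psi\Rightarrow\chi}{\Gamma,\varphi\vee\psi\Rightarrow\varphi\vee\chi}\,(\vee\mathrm{Sub})\qquad\frac{\Gamma,\,?\vec\alpha\Rightarrow{?\beta}}{\Gamma\Rightarrow\mathrm{dep}(\vec\alpha,\beta)}\,(\mathrm{dep}\,I)$$

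A *derivation* is a sequence of sequents, each of which is an axiom or follows from earlier ones. It is a *proof of* $\varphi$ if it ends with $\Rightarrow\varphi$. Its size is the number of its symbols.

**Definition 2.** The calculus $\mathbf N^{\mathrm{del}}$ extends $\mathbf N$ by the rule

$$\frac{\Rightarrow\varphi\vee\mathrm{dep}(\vec p,y)}{\Rightarrow\varphi}\,(\mathrm{Del}),$$

where the variable $y$ occurs neither in $\varphi$ nor among the variables $\vec p$. A *padding* of $\varphi$ is a formula $\varphi\vee\mathrm{dep}(\vec p_1,y_1)\vee\dots\vee\mathrm{dep}(\vec p_r,y_r)$ from which $\varphi$ follows by $r$ applications of (Del).

### 2.3 Proof systems and bounded arithmetic

A *proof system* is a polynomial-time relation $Q(\pi,\varphi)$, read "$\pi$ is a proof of $\varphi$", that holds only for valid $\varphi$. We do not require completeness. A system $P$ *p-simulates* $Q$ if a $P$-proof of $\varphi$ can be computed in polynomial time from $\varphi$ and a $Q$-proof of $\varphi$. Two systems are *p-equivalent* if each p-simulates the other.

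We refer to [5, 13] for Frege systems, extended Frege systems and bounded arithmetic. The theory $S^1_2$ formalizes polynomial-time reasoning, and $S^1_2(E)$ is its version with an oracle $E$. The theory $V^1_2$ also has variables for sets of numbers, which code exponentially long strings. Call a formula *bounded* if all its quantifiers are bounded number quantifiers. Then $V^1_2$ has comprehension for bounded formulas $\theta$ and induction for formulas $\exists X\,\theta$.

We code formulas, proofs and assignments by numbers, and selections by sets. The relation $s\models\varphi^F$ is decidable in polynomial time with oracle $F$. By Proposition 1, the sentence below expresses soundness.

**Definition 3.** A proof system $Q$ is *$V^1_2$-sound* if

$$V^1_2\vdash\forall\pi,\varphi\,\bigl(Q(\pi,\varphi)\to\exists F\,\forall s\ s\models\varphi^F\bigr).$$

For classical formulas this is the usual soundness statement. We use the following published results.

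**Proposition 2.**

1. (Beckmann and Buss [4].) Suppose that $V^1_2\vdash\exists F\,\theta(w,F)$ with $\theta$ bounded. Then there is a deterministic exponential-time machine $M$ such that $S^1_2(W)$ proves: if $W$ codes a complete computation of $M$ on $w$, then its output $F$ satisfies $\theta(w,F)$.
2. (Buss [5].) Suppose that $S^1_2(E)\vdash\exists c\,\theta(w,c,E)$, where $\theta$ is a polynomial-time oracle predicate. Then $S^1_2(E)\vdash\theta(w,e^E(w),E)$ for some polynomial-time oracle function $e$.
3. (Cook [9], Buss [5].) If $S^1_2\vdash\forall w\,\theta(w)$ with $\theta$ a polynomial-time predicate, then extended Frege proofs of the propositional translations of $\theta$ can be constructed in polynomial time.
4. (Krajíček [14].) The system $i\mathrm{EF}$ is $V^1_2$-sound, and it p-simulates every $V^1_2$-sound proof system for classical tautologies.

## 3 Deriving exponentially long computations

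In this section we work in $\mathbf N$. *Derivable* always means that a derivation can be constructed in time polynomial in the size of the data. When we derive one line from another, we append to the existing derivation and copy nothing.

### 3.1 Derived rules

By $(\vee\mathrm{Sub})$ we may reason *inside a disjunct* of a $\vee$-disjunction while keeping all current assumptions. Disjuncts may be added and reordered, and equal classical disjuncts may be merged. If we obtain $\psi\veebar\chi$ inside a disjunct, then (Dstr) and $(\veebar E)$ allow a case distinction at the top level. In particular, $\alpha\to(\psi\veebar\chi)$ *splits* into the cases $\alpha\to\psi$ and $\alpha\to\chi$.

**Lemma 1.**

1. The sequents $\Gamma,\alpha\Rightarrow\varphi$ and $\Gamma\Rightarrow\alpha\to\varphi$ are derivable from each other.
2. Given a Frege derivation of $\beta$ from $\vec\alpha$, the sequent $\vec\alpha\Rightarrow\beta$ is derivable.
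3. The sequent $\alpha\leftrightarrow\beta,\,?\alpha\Rightarrow{?\beta}$ is derivable. So is $?\vec\alpha\Rightarrow{?\beta}$ when $\beta$ is a Boolean combination of $\vec\alpha$.
4. Let $D=\mathrm{dep}(\vec\alpha,\beta)$. Then $D$ is derivable from each of $\beta$, $\beta^\bot$ and $?\beta$. If the variable $x$ is among $\vec\alpha$, then $(x\wedge D)\vee(\neg x\wedge D)\Rightarrow D$ is derivable.
5. (Doubling.) From one line $\Gamma,\,?x\Rightarrow\theta$, both $\Gamma\Rightarrow x\to\theta$ and $\Gamma\Rightarrow\neg x\to\theta$ are derivable.

*Proof.* (1) In one direction, apply $(\vee\mathrm{Sub})$ to $\alpha^\bot\vee\alpha$. In the other, the assumption $\alpha$ turns $\alpha^\bot\vee\varphi$ into $\varphi\vee\bot$.

(2) Two uses of $(\vee\mathrm{Sub})$, followed by merging, give the classical elimination rule for $\vee$ whenever the conclusion is classical. So $\mathbf N$ contains a complete schematic calculus for classical formulas. Modus ponens is an instance of (1).

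(3) The first claim is a case distinction. The second follows by induction on $\beta$, with four cases at each connective.

(4) The first claim follows by $(\mathrm{dep}\,I)$. For the second, assume $?\vec\alpha$ and distinguish the cases $x$ and $\neg x$. In each case one disjunct becomes $\bot$, so we obtain $D$ and then $?\beta$. Now apply $(\mathrm{dep}\,I)$.

(5) Each of $x$ and $\neg x$ gives $?x$. Use cut and (1). ∎

We use items 1–4 without further mention. We read tuples as binary numbers, most significant bit first, and express $=$, $<$, $\le$ and the successor relation by the usual classical formulas. Their elementary properties have polynomial-size Frege proofs.

### 3.2 Reasoning about exponentially many subteams

The first lemma extends a function from one part of a team to the rest. The assignments that disagree with the extension are set aside in the left disjunct.

**Lemma 2 (Copying).** Let $D=\mathrm{dep}(x_1,\dots,x_d,\beta)$, where the $x_i$ are variables. Then $\sigma\to D\Rightarrow(\sigma^\bot\wedge D)\vee D$ is derivable.

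*Proof.* Let $\theta$ be the right-hand side. We derive $\sigma\to D,\,?x_1,\dots,?x_l\Rightarrow\theta$ for $l=d,\dots,0$.

For $l=d$ we have $\sigma\to{?\beta}$, which splits into the cases $\sigma\to\beta^b$ with $b\in\{\top,\bot\}$. Classical reasoning gives $(\sigma^\bot\wedge(\beta^b)^\bot)\vee\beta^b$, and $\theta$ follows.

To pass from $l$ to $l-1$, use doubling and excluded middle to obtain $(x_l\wedge\theta)\vee(\neg x_l\wedge\theta)$. Moving the literals inside the disjuncts of $\theta$ and reordering gives

$$\bigl[(x_l\wedge\sigma^\bot\wedge D)\vee(\neg x_l\wedge\sigma^\bot\wedge D)\bigr]\vee\bigl[(x_l\wedge D)\vee(\neg x_l\wedge D)\bigr].$$

Both brackets yield $D$ by Lemma 1(4), and the first also yields $\sigma^\bot$. ∎

The next lemma verifies a classical formula for one value of $\vec x$ at a time. The verification succeeds unless some value is missing from the part of the team where $\sigma$ holds.

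**Lemma 3 (Checking).** From $\Gamma,\,?\vec x\Rightarrow\alpha\veebar\sigma^\bot$, the sequent $\Gamma\Rightarrow\alpha\veebar(\sigma\to\mathrm{Miss}(\vec x))$ is derivable.

*Proof.* Let $\vec x=x_1,\dots,x_d$ and $\theta_l:=\alpha\veebar(\sigma^\bot\vee\mathrm{Miss}(x_{l+1},\dots,x_d))$. We derive $\Gamma,\,?x_1,\dots,?x_l\Rightarrow\theta_l$ for $l=d,\dots,0$. The premise gives the case $l=d$.

To pass from $l$ to $l-1$, obtain $x_l\to\theta_l$ and $\neg x_l\to\theta_l$ by doubling, and split both. If we get $x_l\to\alpha$ and $\neg x_l\to\alpha$, then $\alpha$ follows. In every other case we have $x_l^b\vee\sigma^\bot\vee\mathrm{Miss}(x_{l+1},\dots,x_d)$ for some $b$. Weakening $x_l^b$ to $?x_l$ gives $\theta_{l-1}$. ∎

**Lemma 4.** Let $D_i=\mathrm{dep}(\vec a_i,v_i)$ for $1\le i\le k$, where the variables $\vec a_i$ are among $\vec x$. Then $\mathrm{Miss}(\vec x)\vee D_1\vee\dots\vee D_k\Rightarrow\mathrm{Miss}(\vec x,\vec v)$ is derivable.

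*Proof.* We first derive $?x\vee\theta\Rightarrow{?x}\vee(\theta\wedge{?x})$ for arbitrary $\theta$. By (Dstr) we may assume $x^b\vee\theta$. Excluded middle inside $\theta$ gives $x^b\vee x^b\vee(\theta\wedge(x^b)^\bot)$. Merge the first two disjuncts, and weaken both literals to $?x$.

Apply this to each variable of $\vec x$ in turn, starting with $\theta=D_1\vee\dots\vee D_k$. Inside $\theta$ we then have $?\vec x$, so each $D_i$ yields $?v_i$. ∎

### 3.3 Programs and their runs

**Definition 4.** A *program* is a Boolean circuit $\Pi$ with $n$ inputs and $2n$ outputs. It maps each *address* $c<2^n$ to a pair $(c',c'')$ of addresses. The address $c$ is *correct* in a table $E\colon\{0,\dots,2^n-1\}\to\{0,1\}$ if

$$c'<c\ \text{ and }\ c''<c\quad\text{imply}\quad E(c)=1-E(c')E(c'').$$

A *run* of $\Pi$ is a table in which every address is correct.

Thus a program describes an exponentially large circuit of NAND gates. The value $g$ at address $0$ is unconstrained, and constants can be obtained from it because $g\ \mathrm{NAND}\ (g\ \mathrm{NAND}\ g)=1$. The usual tableau circuit of an exponential-time machine on a given input is described by a program computable in polynomial time.

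Fix $\Pi$ and $k\ge3$. For $1\le i\le k$, take an $n$-tuple $\vec a_i$ of variables for an address and a variable $v_i$ for the value stored there. Take variables $\vec g$ for the gates of $\Pi$, and let $\vec x$ list $\vec a_1,\dots,\vec a_k,\vec g$. Let $\mathrm{Comp}$ be the conjunction of the equivalences that define $\vec g$ as the gate values of $\Pi$ on input $\vec a_1$, and $\vec a_2,\vec a_3$ as its outputs. For an $n$-tuple $\vec u$ of classical formulas, define

$$\begin{aligned}
\mathrm{Wire}&:=\mathrm{Comp}\wedge\vec a_2<\vec a_1\wedge\vec a_3<\vec a_1, & D_i&:=\mathrm{dep}(\vec a_i,v_i),\\
\mathrm{Gate}&:=\mathrm{Wire}\to\bigl(v_1\leftrightarrow(v_2\wedge v_3)^\bot\bigr), & G&:=D_1\vee\dots\vee D_k,\\
\mathrm{Con}&:=\textstyle\bigwedge_{i,j}\bigl(\vec a_i=\vec a_j\to(v_i\leftrightarrow v_j)\bigr), & \mathrm{Tab}(\vec u)&:=D_1\wedge\dots\wedge D_k\wedge\mathrm{OK}(\vec u),\\
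\mathrm{OK}(\vec u)&:=\mathrm{Con}\wedge(\vec a_1\le\vec u\to\mathrm{Gate}), & \mathrm{Run}(\vec u)&:=G\vee\mathrm{Tab}(\vec u).
\end{aligned}$$

Suppose that $\vec u$ is constant and that all values of $\vec x,\vec v$ occur in the team. Then $\mathrm{Run}(\vec u)$ says that some table $E$ is correct at all addresses up to $\vec u$. The assignments with $v_i=E(\vec a_i)$ for all $i$ go to $\mathrm{Tab}(\vec u)$, and $G$ absorbs the others.

The next lemma takes such a table from the part where $\sigma$ holds, computes one more entry, and places the result in the rest of the team.

**Lemma 5 (One step).** Let $\sigma$, $\vec u$ and $\vec w$ be classical and contain none of the variables $\vec v$. Then the following sequent is derivable:

$$?\vec w,\ \ \vec w=\vec u+1,\ \ \sigma\to\mathrm{Run}(\vec u)\ \Rightarrow\ \bigl(\sigma^\bot\to\mathrm{Run}(\vec w)\bigr)\veebar\bigl(\sigma\to\mathrm{Miss}(\vec x,\vec v)\bigr).$$

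*Proof.* Let $\Delta$ be the list $?\vec w,\ \vec w=\vec u+1,\ \sigma\to\mathrm{Tab}(\vec u)$. We first derive

$$\Delta\Rightarrow\bigl(\sigma\vee\mathrm{Run}(\vec w)\bigr)\veebar\bigl(\sigma^\bot\vee\mathrm{Miss}(\vec x)\bigr).\tag{1}$$

*Reading.* Put $\gamma:=\sigma\wedge\vec a_1=\vec w\wedge\mathrm{Wire}$. From $\Delta,\gamma$ we obtain $\mathrm{Tab}(\vec u)$ and $?\vec a_1$. Going through $\mathrm{Comp}$ gate by gate gives $?\vec a_2$ and $?\vec a_3$. Then $D_2$ and $D_3$ give $?v_2$ and $?v_3$. Hence $\Delta\Rightarrow\gamma\to{?(v_2\wedge v_3)}$. After splitting we may assume, for some $b\in\{\top,\bot\}$, that

$$\gamma\to\bigl(b\leftrightarrow(v_2\wedge v_3)^\bot\bigr).\tag{2}$$

We treat the two cases in the same way.

*Writing.* Put

$$\delta_i:=\sigma\wedge\vec a_i=\vec w,\qquad\beta_i:=(\delta_i\wedge b)\vee(\delta_i^\bot\wedge v_i),\qquad D_i':=\mathrm{dep}(\vec a_i,\beta_i).$$

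From $\Delta,\sigma,\,?\vec a_i$ we obtain $?v_i$ and $?\delta_i$, hence $?\beta_i$. So $\Delta\Rightarrow\sigma\to D_i'$, and Lemma 2 gives $\Delta\Rightarrow(\sigma^\bot\wedge D_i')\vee D_i'$. Use this for $i=1,\dots,k$, each time inside the last disjunct obtained so far. Since $\sigma^\bot$ implies $\beta_i\leftrightarrow v_i$, the formula $\sigma^\bot\wedge D_i'$ yields $D_i$. We therefore obtain

$$(\sigma^\bot\wedge G)\vee(D_1'\wedge\dots\wedge D_k').\tag{3}$$

*Checking.* Let $\alpha$ be $\mathrm{OK}(\vec w)$ with each $v_i$ replaced by $\beta_i$. We claim that $\sigma\to\alpha$ follows from $\Delta$ and (2). Assume $\sigma$. Then $\mathrm{OK}(\vec u)$ holds, and the rest of the argument is classical.

- Suppose that $\vec a_i=\vec a_j$. If this address is $\vec w$, then $\beta_i$ and $\beta_j$ both equal $b$. Otherwise they equal $v_i$ and $v_j$, which agree by $\mathrm{Con}$.
- Suppose that $\mathrm{Wire}$ holds and $\vec a_1\le\vec w$. Then $\vec a_2,\vec a_3<\vec w$, so $\beta_2,\beta_3$ equal $v_2,v_3$. If $\vec a_1=\vec w$, then $\beta_1$ equals $b$, and (2) gives the required equivalence. Otherwise $\vec a_1\le\vec u$ and $\beta_1$ equals $v_1$, so $\mathrm{OK}(\vec u)$ gives it.

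This proves the claim. Now work inside the right disjunct of (3), and assume $?\vec x$. The atoms $D_i'$ give $?\beta_i$. As $\alpha$ is a Boolean combination of $\vec x$, $\vec w$ and the $\beta_i$, we get $?\alpha$. By the claim, $\alpha\veebar\sigma^\bot$ follows. Lemma 3 removes the assumption $?\vec x$ and gives $\alpha\veebar(\sigma^\bot\vee\mathrm{Miss}(\vec x))$ inside this disjunct.

In the first case, $\alpha$ and the $D_i'$ yield $\sigma^\bot\to\mathrm{Tab}(\vec w)$. So (3) gives $G\vee\sigma\vee\mathrm{Tab}(\vec w)$, and hence $\sigma\vee\mathrm{Run}(\vec w)$. In the second case, (3) gives $\sigma^\bot\vee\mathrm{Miss}(\vec x)$. This proves (1).

Finally, $\sigma\to\mathrm{Run}(\vec u)$ yields $(\sigma\wedge G)\vee(\sigma\to\mathrm{Tab}(\vec u))$. Apply (1) inside the right disjunct. In the first case we obtain $(\sigma\wedge G)\vee\sigma\vee\mathrm{Run}(\vec w)$, and hence $\sigma^\bot\to\mathrm{Run}(\vec w)$. In the second we obtain $G\vee\sigma^\bot\vee\mathrm{Miss}(\vec x)$, and Lemma 4 gives $\sigma\to\mathrm{Miss}(\vec x,\vec v)$. ∎

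We now add a counter $\vec t=t_1,\dots,t_n$. The part of the team where the counter has the value $c$ will hold a table that is correct up to $c$.

**Theorem 1 (Existence of runs).** In time polynomial in $|\Pi|$ and $k$, one can construct an $\mathbf N$-proof of

$$\Bigl(\neg t_1\vee\dots\vee\neg t_n\vee G\vee(D_1\wedge\dots\wedge D_k\wedge\mathrm{Con}\wedge\mathrm{Gate})\Bigr)\veebar\mathrm{Miss}(\vec t,\vec x,\vec v).\tag{4}$$

*Proof.* Put $Z_l:=\bigwedge_{h>l}\neg t_h$, $O_l:=\bigwedge_{h>l}t_h$ and $M_l:=\mathrm{Miss}(t_{l+1},\dots,t_n,\vec x,\vec v)$. For $l=n,\dots,0$ we derive

$$?t_1,\dots,?t_l,\ \ Z_l\to\mathrm{Run}(\vec t\,)\ \Rightarrow\ \bigl(O_l\to\mathrm{Run}(\vec t\,)\bigr)\veebar M_l.\tag{$L_l$}$$

The sequent $L_n$ is immediate. Given $L_l$, assume the antecedent of $L_{l-1}$ and put

$$\vec u:=(t_1,\dots,t_{l-1},\bot,\top,\dots,\top),\quad\vec w:=(t_1,\dots,t_{l-1},\top,\bot,\dots,\bot),\quad\sigma:=\neg t_l\wedge O_l.$$

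Under the assumption $\neg t_l$, the antecedent of $L_l$ holds. Apply $L_l$, discharge $\neg t_l$ and split. One case is $t_l\vee M_l$, which gives $M_{l-1}$. The other is $\sigma\to\mathrm{Run}(\vec t\,)$. Now $\sigma$ implies $\vec t=\vec u$, and $\vec t$ occurs in $\mathrm{Run}(\vec t\,)$ only in the classical part $\mathrm{OK}(\vec t\,)$. So in this case we have $\sigma\to\mathrm{Run}(\vec u)$.

Next apply Lemma 5. One case is $\sigma^\bot\vee\mathrm{Miss}(\vec x,\vec v)$. It gives $M_{l-1}$, because $\sigma^\bot$ is a disjunction of one literal for each of $t_l,\dots,t_n$. The other case is $\sigma^\bot\to\mathrm{Run}(\vec w)$.

In this last case, assume $t_l$. Since $t_l\wedge Z_l$ implies both $\sigma^\bot$ and $\vec t=\vec w$, the antecedent of $L_l$ holds again. Apply $L_l$ a second time, discharge $t_l$ and split. We obtain either $\neg t_l\vee M_l$, which gives $M_{l-1}$, or $O_{l-1}\to\mathrm{Run}(\vec t\,)$. This proves $L_{l-1}$. Each $L_l$ is derived only once, so the total size is polynomial.

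It remains to derive the antecedent of $L_0$. Under $Z_0$ the conditions $\mathrm{Wire}$ and $\vec a_1\le\vec t$ are contradictory. So classical reasoning gives

$$v_1\vee\dots\vee v_k\vee\bigl(\neg v_1\wedge\dots\wedge\neg v_k\wedge\mathrm{OK}(\vec t\,)\bigr).$$

Both $v_i$ and $\neg v_i$ yield $D_i$, so $\mathrm{Run}(\vec t\,)$ follows. Hence $L_0$ gives $(O_0\to\mathrm{Run}(\vec t\,))\veebar M_0$. As $O_0$ implies $\vec a_1\le\vec t$, we obtain (4). ∎

## 4 The strength of the calculi

### 4.1 Soundness in $V^1_2$

We first show that a derivation can be run as an exponential-time program on selections.

**Theorem 2 (Soundness).** The calculus $\mathbf N^{\mathrm{del}}$ is $V^1_2$-sound. From a proof of $\varphi$ of size $S$, a selection $F$ such that $\varphi^F$ is a tautology can be computed in time $2^{S^{O(1)}}$.

*Proof.* To each line $\Gamma\Rightarrow\psi$ we attach a procedure. It receives selections $F$ for the members of $\Gamma$ and returns a selection $F'$ for $\psi$. For every assignment $s$ to the variables of the proof, it will satisfy

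$$s\models\textstyle\bigwedge\Gamma^F\quad\text{implies}\quad s\models\psi^{F'}.\tag{5}$$

A selection for $?\alpha$ is just a truth value for $\alpha$. The procedure for $(\mathrm{dep}\,E)$ receives a table $f$ and values $\vec c$, and returns $f(\vec c)$. The procedures for the other axioms copy parts of their input and fill any remaining entries with zeros. Weakening, exchange and contraction drop, permute and duplicate inputs. Cut composes two procedures. The remaining rules are treated as follows.

- $(\veebar E)$. Call both premises, and return the result for the disjunct selected in the input.
- $(\vee\mathrm{Sub})$. Keep the selection for the left disjunct, and call the premise to obtain one for the right disjunct.
- $(\mathrm{dep}\,I)$. Call the premise once for each tuple $\vec c$ of values for $\vec\alpha$, and return the table of the answers. For a given $s$, condition (5) follows from the call with $\vec c=s(\vec\alpha)$.
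- (Del). The premise returns a selection $F'$ for $\varphi$ and a table $f$. Return $F'$. Given $s$, set $y$ to $1-f(s(\vec p))$. The new assignment falsifies $y\leftrightarrow f(\vec p)$, so it satisfies $\varphi^{F'}$. Since $y$ does not occur in $\varphi$, so does $s$.

In each case (5) follows from (5) for the calls made.

The tree of calls below the last line depends only on the derivation. It has depth at most $S$ and branching at most $2^S$, and each input and output has $2^{O(S)}$ bits. So all these bits can be named by numbers of length $O(S^2)$, in the order in which they are computed. Each bit is obtained in polynomial time with oracle access to earlier bits. This gives the time bound.

In $V^1_2$, induction on the number of bits computed yields a set $W$ that records all inputs and outputs. Consider the statement that (5) holds for every call, recorded in $W$, to one of the first $j$ lines. It is a bounded formula with parameter $W$. Induction on $j$, with the arguments above, proves it for all lines. ∎

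### 4.2 Simulating every $V^1_2$-sound system

Let $\varphi$ have $m$ occurrences of dependence atoms and of $\veebar$, numbered $1,\dots,m$. We take the variables of Section 3.3 to be new. Define the classical formula $\varphi^*$ by replacing the $j$th occurrence as follows:

$$\mathrm{dep}(\vec\alpha,\beta)^*:=\beta\leftrightarrow v_{3+j},\qquad(\psi\veebar\chi)^*:=(v_{3+j}\wedge\psi^*)\vee(\neg v_{3+j}\wedge\chi^*).$$

The next lemma reduces a proof in any $V^1_2$-sound system to a classical argument about polynomially many entries of a run.

**Lemma 6.** Let $Q$ be $V^1_2$-sound. From a $Q$-proof $\pi$ of $\varphi$ one can compute in polynomial time a program $\Pi$, a polynomially bounded number $k\ge m+3$, a conjunction $\mathrm{Def}$ of equivalences $y\leftrightarrow\delta_y$, and a Frege derivation of $\varphi^*$ from $\mathrm{Def}$, $\mathrm{Con}$ and $\mathrm{Gate}$. They satisfy the following conditions.

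1. Each variable is defined at most once. The defined variables include $\vec x$, and do not include $\vec v$ or any variable of $\varphi$.
2. The defined variables and $\vec v$ can be ordered so that each $\vec a_i$ precedes $v_i$, and each $\delta_y$ contains only variables of $\varphi$ and variables preceding $y$.
3. If the $j$th occurrence is $\mathrm{dep}(\vec\alpha,\beta)$, then $\vec a_{3+j}$ is defined as a tuple of constants followed by $\vec\alpha$. If it is an occurrence of $\veebar$, then $\vec a_{3+j}$ is defined as a tuple of constants.

*Proof.* Apply Proposition 2(1) to the soundness statement of $Q$. We obtain an exponential-time machine $M$ that, provably in $S^1_2(W)$, outputs a suitable selection in every complete computation $W$ on $(\pi,\varphi)$.

Let $\Pi$ describe the tableau circuit of $M$ on $(\pi,\varphi)$, followed by gates that copy the output. We place the entry for the $j$th occurrence and argument $\vec c$ at an address consisting of a prefix determined by $j$, followed by $\vec c$. For an occurrence of $\veebar$ the tuple $\vec c$ is empty, and the value $1$ selects the left disjunct. Let $F_E$ be the selection found at these addresses in a table $E$.

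Each local condition on a computation of $M$ follows from the correctness of the gates that implement it. Hence $S^1_2(E)$ proves, for all $\pi,\varphi,s$,

$$Q(\pi,\varphi)\wedge\forall c\,(c\text{ is correct in }E)\ \to\ s\models\varphi^{F_E}.$$

By Proposition 2(2), there is a polynomial-time oracle function $e$ such that $S^1_2(E)$ proves

$$Q(\pi,\varphi)\wedge\bigl(e^E(\pi,\varphi,s)\text{ is correct in }E\bigr)\ \to\ s\models\varphi^{F_E}.\tag{6}$$

Consider the following algorithm on input $(\pi,\varphi,s)$. It queries the $m$ entries of $F_E$ that are needed to evaluate $\varphi^{F_E}$ at $s$. It then computes $c=e^E(\pi,\varphi,s)$. Finally it queries $c$ and the two addresses $\Pi(c)$. By adding dummy queries we make the number $k$ of queries independent of $s$ and $E$. Give the last three queries the numbers $1,2,3$, and the others the numbers $4,\dots,k$ in the order in which they are asked.

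Now run the algorithm with arbitrary answers $v_1,\dots,v_k$, and let $a_1,\dots,a_k$ be the addresses it asks for. Suppose that equal addresses receive equal answers. By induction on its steps, the algorithm then behaves as it does with the oracle $\{a_i\mid v_i=1\}$. This oracle is a polynomial-time predicate of the data, so we may substitute it for $E$ in (6). Thus $S^1_2$ proves the following statement without an oracle:

> If $Q(\pi,\varphi)$ holds, equal addresses receive equal answers, and $a_2,a_3<a_1$ implies $v_1=1-v_2v_3$, then $\varphi^*$ is true under $s$ and $\vec v$.

Apply Proposition 2(3) and substitute the bits of $\pi$ and $\varphi$. As usual, extended Frege proves with polynomial overhead that evaluating the code of a formula is equivalent to the formula itself [13]. So the first $m$ addresses may be defined as in condition 3, the hypotheses become $\mathrm{Con}$ and $\mathrm{Gate}$, and the conclusion becomes $\varphi^*$.

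Let $\mathrm{Def}$ consist of the gate definitions of the circuits that compute the addresses, including $\mathrm{Comp}$, and of the remaining extension axioms. Each address is computed from $s$ and earlier answers only. Ordering the variables as they are computed, with the remaining extension variables last, gives condition 2. ∎

**Theorem 3 (Simulation).** Let $Q$ be a $V^1_2$-sound proof system for $\mathcal{PD}^+$. From a $Q$-proof of $\varphi$ one can compute in polynomial time an $\mathbf N$-proof of a padding of $\varphi$. Consequently, $\mathbf N^{\mathrm{del}}$ p-simulates $Q$.

*Proof.* Take $\Pi$, $k$ and $\mathrm{Def}$ from Lemma 6, and derive (4) with new variables $\vec t$. We first show, by induction on the subformula occurrences $\psi$ of $\varphi$, that

$$\mathrm{Def},D_1,\dots,D_k,\psi^*\Rightarrow\psi$$

is derivable. The cases of classical formulas, $\wedge$ and $\vee$ are immediate.

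Suppose that $\psi$ is the $j$th occurrence and has the form $\mathrm{dep}(\vec\alpha,\beta)$. Assume $?\vec\alpha$. Condition 3 gives $?\vec a_{3+j}$, so $D_{3+j}$ gives $?v_{3+j}$, and then $\psi^*$ gives $?\beta$. Apply $(\mathrm{dep}\,I)$. If instead $\psi=\psi_1\veebar\psi_2$, then condition 3 and $D_{3+j}$ give $?v_{3+j}$ outright. The two cases yield $\psi_1^*$ and $\psi_2^*$ respectively, and the induction hypothesis applies.

Together with the Frege derivation of $\varphi^*$, this gives

$$D_1\wedge\dots\wedge D_k\wedge\mathrm{Con}\wedge\mathrm{Gate}\Rightarrow\mathrm{Def}^\bot\vee\varphi.$$

So (4) yields

$$\Bigl(\varphi\vee\bigvee_h\neg t_h\vee\bigvee_iD_i\vee\bigvee_{y\text{ defined}}(y\leftrightarrow\delta_y)^\bot\Bigr)\veebar\mathrm{Miss}(\vec t,\vec x,\vec v).\tag{7}$$

Associate an atom with each new variable. Put $A_{t_h}:=\mathrm{dep}(t_h)$ and $A_{v_i}:=D_i$. For a defined variable $y$, put $A_y:=\mathrm{dep}(\vec p,y)$, where $\vec p$ lists the variables of $\delta_y$. Then $\neg t_h$ yields $A_{t_h}$, and $(y\leftrightarrow\delta_y)^\bot$ yields $A_y$ by $(\mathrm{dep}\,I)$. Also, $?y$ yields $A_y$ for every new variable $y$. No atom arises twice from the same side of (7). Hence both sides yield

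$$\varphi\vee A_{y_1}\vee\dots\vee A_{y_r},$$

where $y_1,\dots,y_r$ lists first $\vec t$ and then the other new variables in the order of condition 2. The variable $y_i$ occurs neither in $\varphi$, nor in an earlier atom, nor among the other arguments of $A_{y_i}$. So this formula is a padding of $\varphi$. ∎

If $\varphi$ belongs to $\mathcal{PD}$, then so does its padding, although the derivation passes through $\mathcal{PD}^+$.

**Corollary 1.** On classical tautologies, $\mathbf N^{\mathrm{del}}$ is p-equivalent to $i\mathrm{EF}$, even if (Del) is allowed only at the end of a proof. On classical tautologies, $\mathbf N$ is p-equivalent to Frege systems.

*Proof.* The first claim follows from Theorems 2 and 3 and Proposition 2(4). For the second, one direction is Lemma 1(2). For the other, replace $\veebar$ by $\vee$ and every dependence atom by $\top$. Each axiom and rule of $\mathbf N$ becomes a classical inference with a polynomial-size Frege derivation. ∎

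Thus a tautology has a short $i\mathrm{EF}$-proof exactly when one of its paddings has a short proof in the unextended calculus $\mathbf N$.

### 4.3 The complexity of the disjunction property

By Proposition 1, a valid formula $\varphi\veebar\psi$ has a valid disjunct. The *disjunction problem* asks for such a disjunct, given an $\mathbf N$-proof of $\varphi\veebar\psi$.

**Theorem 4 (Disjunction problem).** The disjunction problem is solvable in exponential time. Every language in EXPTIME reduces to it in polynomial time, using instances with exactly one valid disjunct. In particular, it is not solvable in polynomial time.

*Proof.* The selection computed in Theorem 2 selects a valid disjunct.

Let $L\in\mathrm{EXPTIME}$. From a word $w$ we compute a program $\Pi$ and an address $o$ such that, in every run $E$ of $\Pi$, we have $E(o)=1$ if and only if $w\in L$. Take $k=3$. For $b\in\{\top,\bot\}$ put

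$$\varphi_b:=\Bigl(\bigvee_h\neg t_h\vee G\vee\bigl(\mathrm{Con}\wedge\mathrm{Gate}\wedge(\vec a_1=o\to v_1^b)\bigr)\Bigr)\veebar\mathrm{Miss}(\vec t,\vec x,\vec v).$$

The atom $D_1$ yields $\vec a_1=o\to{?v_1}$. Splitting this inside (4) gives a proof of $\varphi_\top\veebar\varphi_\bot$.

Suppose that $\varphi_b^F$ is a tautology. Then $F$ does not select $\mathrm{Miss}(\vec t,\vec x,\vec v)$, because a disjunction of literals on distinct variables is not a tautology. Let $f_i$ be the table selected for $D_i$, and put $E_i:=1-f_i$. Every assignment in which all $t_h$ are true and $v_i=E_i(\vec a_i)$ for $i=1,2,3$ must satisfy

$$\mathrm{Con}\wedge\mathrm{Gate}\wedge(\vec a_1=o\to v_1^b).$$

The first conjunct shows that $E_1=E_2=E_3$. The second shows that this table is a run, and the third that its value at $o$ is $b$. So exactly one disjunct is valid, and it is $\varphi_\top$ if and only if $w\in L$. The last claim follows from the time hierarchy theorem. ∎

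The same argument shows that any selection that makes (4) a tautology contains the complement of a run. A run can list the truth table of an EXPTIME-complete language on all inputs of one length. Hence, unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, a calculus that exhibits selections as in [18] cannot p-simulate $\mathbf N$, even if the tables are given by circuits.

## 5 A speed-up for ordinary modal logic

By Corollary 1, the rules of $\mathbf N$ alone give no superpolynomial speed-up for classical tautologies. In modal logic they do.

Teams are now sets of worlds of a Kripke model. A team satisfies $\Box\varphi$ if the set of all its successors satisfies $\varphi$. Ordinary modal formulas in negation normal form take the role of classical formulas. Let $\mathbf N_\Box$ consist of the axioms and rules of $\mathbf N$ together with the following standard sound principles (see [22]):

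$$\frac{\Gamma\Rightarrow\varphi}{\Box\Gamma\Rightarrow\Box\varphi}\qquad\qquad\Box(\varphi\veebar\psi)\Rightarrow\Box\varphi\veebar\Box\psi .$$

The *Frege system for* $\mathsf K$ has finitely many classical axiom schemes, the scheme $\Box(A\to B)\to(\Box A\to\Box B)$, modus ponens and necessitation. It has no substitution rule.

We use clique–colouring formulas in the style of [10, 11]. Let $\kappa:=\lfloor\sqrt n\rfloor$. Below, $u,w$ range over $n$ vertices and $e$ over unordered pairs of vertices, while $1\le i,j\le\kappa+1$ and $1\le c\le\kappa$. Define

$$\begin{aligned}
\xi_0&:=\bigwedge_i\bigvee_uq_{iu}\ \wedge\bigwedge_{i\ne j,\,u}(\neg q_{iu}\vee\neg q_{ju})\ \wedge\bigwedge_{i\ne j,\,u\ne w}(\neg q_{iu}\vee\neg q_{jw}\vee\neg p'_{uw}),\\
\xi_1&:=\bigwedge_u\bigvee_cr_{uc}\ \wedge\bigwedge_{c,\,u\ne w}(\neg r_{uc}\vee\neg r_{wc}\vee\neg p_{uw}),\\
H_n&:=\bigwedge_e(\Box p_e\vee\Box p'_e)\to(\Box\xi_0^\bot\vee\Box\xi_1^\bot).
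\end{aligned}$$

The formula $\xi_0$ describes a $(\kappa+1)$-clique in the graph $\{e\mid\neg p'_e\}$. The formula $\xi_1$ describes a $\kappa$-colouring of the graph $\{e\mid p_e\}$. By Buss's proof of the pigeonhole principle [6], the list

$$\xi_0,\quad\xi_1,\quad(p_e\vee p'_e)_e\tag{8}$$

has a Frege refutation of polynomial size.

**Lemma 7.** Let $P$ list the formulas $p_e\veebar p'_e$, and put $\theta:=\xi_0^\bot\veebar\xi_1^\bot$. Then $P\Rightarrow\theta$ has an $\mathbf N$-derivation of polynomial size.

*Proof.* Each variable $z$ occurs in exactly one of $\xi_0,\xi_1$. Call that formula $\xi_z$. Put $C_z:=\xi_z\to{?z}$, and let $C$ list all the $C_z$. For classical $\alpha$, obtain $\alpha^+$ by replacing each $\vee$ by $\veebar$ and then each literal $z^b$ by $\xi_z\to z^b$. Induction on $\alpha$ gives derivations of

- $C\Rightarrow\alpha^+\veebar(\alpha^\bot)^+$, and
- $\alpha^+\Rightarrow\xi_i\to\alpha$, when all variables of $\alpha$ occur in $\xi_i$.

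Write the refutation of (8) in the one-sided sequent calculus with cut that refutes lists of formulas in negation normal form. For each refuted list $\Sigma$ we derive $C,\Sigma^+\Rightarrow\theta$. Two complementary literals on $z$ give $\xi_z^\bot$, and hence $\theta$. The rules for $\wedge$ and $\vee$ become the elimination rules for $\wedge$ and $\veebar$. A cut on $\alpha$ becomes a case distinction by the first item.

By the second item, $(\xi_i^\bot)^+$ yields $\xi_i^\bot$. So $C\Rightarrow\xi_i^+\veebar\theta$ for $i=0,1$. Also, $P$ yields each $(p_e\vee p'_e)^+$. Altogether we obtain $P,C\Rightarrow\theta$.

We remove the assumptions $C_z$ one at a time. Suppose that we have the line $P,\Gamma,C_z\Rightarrow\theta$, and let $\xi_z=\xi_i$. For $b\in\{\top,\bot\}$, the classical formula $\eta_b:=\xi_i\to z^b$ yields $C_z$. Using the line twice, we obtain $P,\Gamma\Rightarrow\eta_b\to\theta$ for both $b$. Split both formulas.

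If we get $\eta_b\to\xi_i^\bot$ for both $b$, then $\xi_i^\bot$ follows, since $\eta_\top\vee\eta_\bot$ is a tautology. Otherwise we have $\eta_b\to\xi_{1-i}^\bot$ for some $b$. By $P$ and the refutation of (8), the formula $\xi_{1-i}$ implies $\xi_i^\bot$ and hence $\eta_b$. So $\xi_{1-i}^\bot$ follows. Thus $P,\Gamma\Rightarrow\theta$. Each removal adds polynomially many symbols. ∎

**Theorem 5 (Speed-up).** The ordinary modal formulas $H_n$ have $\mathbf N_\Box$-proofs of polynomial size. Their proofs in the Frege system for $\mathsf K$ have size $2^{n^{\Omega(1)}}$.

*Proof.* Lemma 7 and the two modal principles give $\Box P\Rightarrow\Box\xi_0^\bot\vee\Box\xi_1^\bot$. Each of $\Box p_e$ and $\Box p'_e$ yields $\Box(p_e\veebar p'_e)$. Since the conclusion is classical, $\vee$-elimination lets us replace the assumptions $\Box(p_e\veebar p'_e)$ by $\Box p_e\vee\Box p'_e$, one at a time. This proves $H_n$.

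For the lower bound we recall Hrubeš's argument [10]. Fix a Frege proof of $H_n$. For a set $I$ of variables, let $\mathrm{cl}(I)$ be the least set of formulas with the following properties.

- It contains $I$ and all premises of necessitation in the proof.
- For each axiom $\Box(A\to B)\to(\Box A\to\Box B)$ in the proof, if it contains $A$ and $A\to B$, then it contains $B$.

Every member of $\mathrm{cl}(I)$ is true at every world where $I$ holds. Membership in $\mathrm{cl}(I)$ is computed from $I$ by monotone circuits of size polynomial in the proof. Declare $\Box A$ true exactly when $A\in\mathrm{cl}(I)$, and give the variables arbitrary values. This Boolean valuation makes every line of the proof true.

For a graph $\mathcal G$, put

$$I_{\mathcal G}:=\{p_e\mid e\in\mathcal G\}\cup\{p'_e\mid e\notin\mathcal G\},\qquad J_{\mathcal G}:=\{p_e\mid e\in\mathcal G\}\cup\{p'_e\mid e\text{ arbitrary}\}.$$

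Since $H_n$ is a line of the proof, $\mathrm{cl}(I_{\mathcal G})$ contains $\xi_0^\bot$ or $\xi_1^\bot$. If $\mathcal G$ has a $(\kappa+1)$-clique, then $I_{\mathcal G}$ is consistent with $\xi_0$, so $\xi_1^\bot\in\mathrm{cl}(I_{\mathcal G})\subseteq\mathrm{cl}(J_{\mathcal G})$. If $\mathcal G$ is $\kappa$-colourable, then $J_{\mathcal G}$ is consistent with $\xi_1$, so $\xi_1^\bot\notin\mathrm{cl}(J_{\mathcal G})$.

Hence a monotone circuit of size polynomial in the proof separates graphs with a $(\kappa+1)$-clique from $\kappa$-colourable graphs. Alon and Boppana [1] proved that such circuits have size $2^{n^{\Omega(1)}}$. ∎

The modal Hilbert calculi of [18] extend a base calculus for ordinary modal logic by rules that only introduce $\veebar$ or dependence atoms. They therefore inherit the lower bound whenever the Frege system for $\mathsf K$ p-simulates the base calculus.

## 6 Conclusion

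We showed that natural deduction for $\mathcal{PD}^+$, with reusable lines and the deletion rule, is a strongest $V^1_2$-sound proof system for validity. On classical tautologies it is p-equivalent to implicit extended Frege. Without the deletion rule, its disjunction problem is EXPTIME-complete, and its modal extension has an exponential speed-up over the Frege system for $\mathsf K$.

Our derivations reuse lines and use $\veebar$. We leave open the strength of tree-like derivations and of derivations that stay within the syntax of $\mathcal{PD}$. We also leave open whether Theorem 3 extends to entailments and to modal dependence logic.
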